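\documentclass[a4paper,leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\title{Risk-Sensitive Asset Management with Jump-Diffusion Factors: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Davis and Lleo [SIAM J. Control Optim. {\bf 51} (2013)] that, in a jump-diffusion factor model with bounded Lipschitz coefficients, nondegenerate diffusion and no common jumps of prices and factors, the risk-sensitive value function is the unique bounded classical solution of the Bellman equation. The solution is constructed by a contraction and identified by It\^o's formula. Viscosity solutions, the dynamic programming principle and policy improvement are not used. We make explicit a regularity condition on two jump moments, which is automatic for a finite jump measure and without which the theorem is false. The feedback given by the Hamiltonian attains the value. It is admissible whenever the Hamiltonian is optimized within the feasible region, as the original statement presupposes.
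\end{abstract}

\section{Introduction}
A risk-sensitive investor with risk aversion $\theta>0$ ranks investment strategies $h$ by
\begin{equation}
 J(h)=-\frac1\theta\ln\E\big[e^{-\theta\ln V_T}\big],
\end{equation}
where $V_T$ is terminal wealth. Bielecki and Pliska \cite{BP} and Kuroda and Nagai \cite{KN} studied this criterion when returns are driven by a diffusion of economic factors. Davis and Lleo added jumps, first to the prices \cite{DL1} and then to the factors \cite{DL}. In the second case the Hamilton--Jacobi--Bellman (HJB) equation is a partial integro-differential equation (PIDE). The main result of \cite{DL}, Theorem 3.8, says that the value function is its unique $C^{1,2}$ solution and that the associated feedback is optimal.

The proof in \cite{DL}, the only one known to us, starts from the value function. A Lipschitz estimate and the dynamic programming principle show that it is a viscosity solution. An equivalence between two notions of viscosity solution allows the nonlocal term to be frozen. Policy improvement on expanding cylinders then gives a smooth solution of the frozen equation, and a viscosity comparison theorem identifies the two functions.

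We start from the equation instead. The factor jumps have finite variation, so the nonlocal term is controlled by the gradient, just as the Hamiltonian is. One contraction therefore handles both, and the linear Schauder estimate makes the fixed point smooth. A verification argument then identifies the solution, proves its uniqueness and proves optimality, all at once. The argument of \cite{DL} treats the feasible region as compact and the jump measure as finite, and in that case this is the whole proof. One more application of the maximum principle removes both restrictions. The only PDE results we quote are two estimates for a linear equation with no jumps and no control.

Three points in the statement of \cite{DL} have to be made precise.
\begin{enumerate}[(a)]
\item For an infinite jump measure, the printed hypotheses make two jump moments finite but give them no regularity, and the theorem can then fail. We require one to be locally bounded and the other to be continuous (Assumption \ref{as2}). This adds nothing for a finite measure. Neither requirement can be dropped (Examples \ref{exA} and \ref{exB}).
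\item Uniqueness needs a growth condition. The comparison theorem of \cite{DL} concerns bounded functions, with the Hamiltonian taken to be Lipschitz. In that case we obtain the same class. In general we obtain uniqueness among bounded positive solutions of the exponentially transformed equation, that is, among solutions of the original equation that are bounded below.
\item The feasible region need not be closed, and the optimizer of the Hamiltonian used in \cite{DL} need not exist in it (Example \ref{exC}). We show that it exists in the closure and always attains the value. This contains the assertion of \cite{DL} whenever that assertion is meaningful.
\end{enumerate}

The tools all have precedents. The closest is the work of Zawisza on equations without jumps. He obtains classical solutions from the fundamental solution and a fixed point \cite{Z1}, and treats unbounded controls by truncation and a gradient bound \cite{Z2}, following \cite{FM,Ph}. Fixed point methods for systems with regimes appear in \cite{BS,DGR}. Our gradient bound is the doubling argument of Ishii and Lions \cite{IL}, which is elementary for smooth functions; see \cite{PP} for its link with reflection coupling and \cite{BCCI} for nonlocal equations. The use of the square root of a density in Lemma \ref{lem:wealth} comes from the theory of Hellinger processes \cite[Chapter IV]{JS}.

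Section \ref{sec:setting} describes the model and Section \ref{sec:hjb} states the result, Theorem \ref{thm:main}. Section \ref{sec:exist} constructs the solution and Section \ref{sec:verif} verifies it. The Appendix contains the three examples, which play no part in the proof.

\section{Analytical Setting}\label{sec:setting}
Write $Q=[0,T]\times\R^n$, and $B_R$ for the closed ball of radius $R$ about $0$. A prime denotes transposition. Functions in $C^{1,2}(Q)$ have derivatives continuous up to $t=0$ and $t=T$. The subscript $b$ means that the function and these derivatives are bounded. Constants $C$ depend only on the model, and further dependence is shown by a subscript.

\subsection{Factor and Asset Dynamics}
Let $W$ be an $(m+n)$-dimensional Brownian motion and $N$ an independent Poisson random measure on $(0,\infty)\times\Z$ with intensity $dt\,\nu(dz)$. Let $\tilde N$ be the compensated measure and $(\mathcal F_t)$ the usual filtration. The $n$ factors, the money market account and the $m$ risky assets follow
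\begin{align}
 dX_t&=b(t,X_t)\,dt+\Lambda(t,X_t)\,dW_t+\int_\Z\xi(t,X_{t-},z)\,\tilde N(dt,dz),\label{eq:X}\\
 \frac{dS_0}{S_0}&=a_0(t,X_t)\,dt,\qquad
 \frac{dS_i}{S_{i-}}=a_i(t,X_t)\,dt+(\Sigma(t,X_t)\,dW_t)_i+\int_\Z\gamma_i(t,z)\,\tilde N(dt,dz).\notag
\end{align}
As in \cite{DL}, a solution of \eqref{eq:X} on $[s,T]$ with $X_s=x$ is taken as given for each $(s,x)\in Q$. We do not use its uniqueness.

In \cite{DL} the jumps in a set $\Z\setminus\Z_0$ of finite measure are left uncompensated. We have added $\int_{\Z\setminus\Z_0}\xi\,d\nu$ to $b$ and $\int_{\Z\setminus\Z_0}\gamma\,d\nu$ to $a$. These terms are bounded and Lipschitz, and the model and its HJB equation are unchanged.

\subsection{Investment Constraints and Standing Assumptions}
Let $\tilde{\mathbf S}$ be the support of the price jumps: the smallest closed set which, for each $t$, contains $\gamma(t,z)$ for $\nu$-almost all $z$. Given a matrix $\Upsilon$ and a vector $\upsilon$, the feasible region is the convex set
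\[
 \J=\{h\in\R^m:\ \Upsilon'h\le\upsilon,\ \ 1+h'y>0\text{ for all }y\in\tilde{\mathbf S}\}.
\]
From the setting of \cite{DL} we need only the following.

\begin{assumption}\label{as1}\
\begin{enumerate}[(i)]
\item $b,\Lambda,a_0,a,\Sigma$ are bounded and Lipschitz on $Q$. The functions $\xi,\gamma$ are bounded, measurable, and Lipschitz in $(t,x)$ uniformly in $z$.
\item $\Lambda\Lambda'\ge2\eta I$ and $\Sigma\Sigma'\ge2\eta I$ for some $\eta>0$.
\item At each point of $Q$, $\int|\xi|\,d\nu$ and $\int|\gamma|^2d\nu$ are finite, and $\int|\xi|^2d\nu\le C(1+|x|)^2$.
\item $\gamma\xi'=0$ for all $(t,x)$ and all $z$ outside a $\nu$-null set.
\item $\J$ is not empty. We fix $h_0\in\J$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{as2}
$\int|\xi(t,x,z)|\,\nu(dz)$ is bounded on compact subsets of $Q$, and $\int|\gamma(t,z)|^2\nu(dz)$ is continuous in $t$.
\end{assumption}

\begin{remark}
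Assumption \ref{as2} follows from Assumption \ref{as1} if $\nu$ is finite, or if $\xi$ and $\gamma$ depend only on $z$. The proof in \cite{DL} uses more than this: the Gronwall constant in its Appendix A contains the $\nu$-integral of a positive constant.
\end{remark}

\subsection{Problem Formulation}
Put $\hat a=a-a_0\mathbf 1$. For $\kappa>-1$, $\kappa\ne0$, and $h$ in the closure $\bar\J$, define
\begin{gather*}
 \rho_\kappa(y)=\frac{(1+y)^{-\kappa}-1}{\kappa}+y\ \in[0,\infty],\qquad y\ge-1,\\
 g_\kappa(t,x,h)=\frac{\kappa+1}2|\Sigma'h|^2-a_0-h'\hat a+\int_\Z\rho_\kappa(h'\gamma(t,z))\,\nu(dz).
\end{gather*}
The functions $g$ and $f$ of \cite{DL} are $g=g_\theta$ and, by Assumption \ref{as1}(iv), $f(t,x,h)=b-\theta\Lambda\Sigma'h$. Since $\kappa\mapsto(1+y)^{-\kappa}$ is convex, $\rho_\kappa$ increases with $\kappa$. With Assumption \ref{as1}(ii) this gives
\begin{equation}\label{eq:order}
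 -C\le g_{-1/2}\le g_{\theta/2}\le g.
\end{equation}

Fix $(s,x)\in Q$. A \emph{strategy} is an adapted c\`adl\`ag process $h$ with values in $\bar\J$ such that $\int_s^Tg(t,X_t,h_t)\,dt<\infty$ almost surely. The last condition is what is needed for the density $\chi$ below to be defined. Left limits are understood in stochastic integrals. Wealth is given by $V_s=1$ and
\[
 \frac{dV}{V_-}=(a_0+h'\hat a)\,dt+h'\Sigma\,dW+\int_\Z h'\gamma\,\tilde N(dt,dz).
\]
Because $\rho_\theta(-1)=\infty$, almost surely no jump has $h'\gamma=-1$, so $V>0$. It\^o's formula gives
\[
 \frac{dV^{-\kappa}}{V_-^{-\kappa}}=-\kappa\frac{dV}{V_-}+\frac{\kappa(\kappa+1)}2|\Sigma'h|^2dt+\kappa\int_\Z\rho_\kappa(h'\gamma)\,N(dt,dz).
\]
For $\kappa\le\theta$ the last term can be compensated, since $0\le\rho_\kappa\le\rho_\theta$. Hence
\begin{equation}\label{eq:factor}
 V_t^{-\kappa}=\exp\Big(\kappa\int_s^tg_\kappa(r,X_r,h_r)\,dr\Big)\chi^{(\kappa)}_t,
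\end{equation}
where $\chi^{(\kappa)}$ is a positive local martingale starting at $1$. The process $\chi=\chi^{(\theta)}$ is the Dol\'eans exponential of \cite{DL}.

A strategy is \emph{admissible}, written $h\in\A$, if it takes values in $\J$ and $\E\chi_T=1$. The value functions are
\begin{equation}
 \tilde\Phi(s,x)=\inf_{h\in\A}\E\Big[\chi_T\,e^{\theta\int_s^Tg\,dt}\Big]=\inf_{h\in\A}\E\big[V_T^{-\theta}\big],\qquad \Phi=-\frac1\theta\ln\tilde\Phi .
\end{equation}
One may also require $h$ to be adapted to $(S,X)$, or to the noise after time $s$, as in \cite{DL}. The proof is unaffected, because the strategies we construct are functions of $(t,X_t)$.

\section{The HJB Equation and the Value Function}\label{sec:hjb}
\subsection{The Two Forms of the Equation}
Set
\begin{gather*}
 Lu=\tfrac12\operatorname{tr}(\Lambda\Lambda'D^2u),\qquad
 \I u=\int_\Z\{u(t,x+\xi)-u(t,x)-\xi'Du(t,x)\}\,\nu(dz),\\
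 \ell(t,x,q,h)=g-f'q,\qquad \mu(t,x,q)=\inf_{h\in\J}\ell,\qquad
 H(t,x,r,p)=\inf_{h\in\J}\{f'p+\theta gr\}.
\end{gather*}
The risk-sensitive HJB PIDE, with terminal condition $\varphi(T,\cdot)=0$, is
\begin{equation}\label{eq:RS}
 \varphi_t+L\varphi-\frac\theta2|\Lambda'D\varphi|^2
 +\int_\Z\Big\{\frac{1-e^{-\theta[\varphi(t,x+\xi)-\varphi(t,x)]}}\theta-\xi'D\varphi\Big\}\nu(dz)-\mu(t,x,D\varphi)=0 .
\end{equation}
The exponentially transformed HJB PIDE is
\begin{equation}\label{eq:HJB}
 u_t+Lu+\I u+H(t,x,u,Du)=0,\qquad u(T,\cdot)=1 .
\end{equation}
For $r>0$ we have
\begin{equation}\label{eq:Hmu}
 H(t,x,r,p)=\theta r\,\mu\big(t,x,-p/(\theta r)\big).
\end{equation}
So if $u=e^{-\theta\varphi}$, the left side of \eqref{eq:HJB} is $-\theta u$ times that of \eqref{eq:RS}.

\subsection{Properties of the Hamiltonian}
The compact convex sets
\[
 \J_k=\{h\in\J:\ |h|\le k,\ \ 1+h'y\ge1/k\text{ for all }y\in\tilde{\mathbf S}\}
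\]
increase to $\J$, and $\J_k=\J$ for large $k$ if $\J$ is compact. We consider only $k$ for which $h_0\in\J_k$. Define $H_k$ and $\mu_k$ by taking the infima over $\J_k$. They also satisfy \eqref{eq:Hmu}.

\begin{lemma}\label{lem:H}\
\begin{enumerate}[(a)]
\item $g$ is bounded and continuous on each $Q\times\J_k$.
\item $\ell(t,x,q,\cdot)$ has a unique minimizer $\hat h(t,x,q)$ in $\bar\J$, and the minimum is $\mu(t,x,q)$. Both $\hat h$ and $\mu$ are continuous.
\item For $r>0$, $|H_k|\le C(r+|p|^2/r)$. On each compact subset of $Q\times(0,\infty)\times\R^n$ the $H_k$ are Lipschitz in $(x,r,p)$, uniformly in $t$ and $k$, and converge uniformly to $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On $\J_k$ we have $0\le\rho_\theta(h'\gamma)\le C_k|\gamma|^2$. The majorant and its integral are continuous in $t$, so the generalized dominated convergence theorem applies.

(b) By Fatou's lemma $\ell$ is jointly lower semicontinuous. It is convex in $h$, strictly so where finite, and
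\[
 \ell(t,x,q,h)\ge\tfrac\eta2|h|^2-C(1+|q|^2),\qquad \ell(t,x,q,h_0)\le C(1+|q|).
\]
Thus $\hat h$ exists and is unique, and only points with $|h|\le C(1+|q|)$ matter in any of the infima. For $0<\eps\le1$ the point $(1-\eps)\hat h+\eps h_0$ lies in $\J$, so by convexity the minimum equals $\mu$. By (a), $\mu$ is an infimum of continuous functions and hence upper semicontinuous. If $\pi_j\to\pi=(t,x,q)$ and $\hat h(\pi_j)\to\bar h$, then
\[
 \mu(\pi)\le\ell(\pi,\bar h)\le\liminf\mu(\pi_j)\le\limsup\mu(\pi_j)\le\mu(\pi).
\]
So $\bar h=\hat h(\pi)$. As $\hat h$ is locally bounded, both functions are continuous.

(c) The same bounds give $|\mu_k|\le C(1+|q|^2)$. The jump integral in $g$ does not involve $(x,q)$, so $\ell$ is locally Lipschitz in $(x,q)$, uniformly in $t$ and in bounded $h\in\J$. Hence so is $\mu_k$, uniformly in $k$. By Dini's theorem $\mu_k\downarrow\mu$ locally uniformly. Now use \eqref{eq:Hmu}.
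\end{proof}

\subsection{Main Result}
\begin{theorem}\label{thm:main}
Let Assumptions \ref{as1} and \ref{as2} hold.
\begin{enumerate}[1.]
\item $\tilde\Phi$ is the unique bounded positive $C^{1,2}(Q)$ solution of \eqref{eq:HJB}. If $g$ is bounded on $Q\times\J$, for instance if $\J$ is compact, it is the unique bounded $C^{1,2}(Q)$ solution.
\item $\Phi$ is bounded, and it is the unique $C^{1,2}(Q)$ solution of \eqref{eq:RS} that vanishes at $T$ and is bounded below.
\item For every starting point $(s,x)$, the process $h^*_t=\hat h(t,X_t,D\Phi(t,X_t))$ is a strategy with $\E\chi_T=1$ and $\E[V_T^{-\theta}]=\tilde\Phi(s,x)$. In particular, if the infimum defining $\mu$ is always attained in $\J$, then $h^*$ belongs to $\A$ and is optimal in $\A$.
\end{enumerate}
\end{theorem}

Boundedness of $g$ is equivalent to $H$ being uniformly Lipschitz in $(r,p)\in\R\times\R^n$. The attainment in part 3 is what defines $\hat h$ in \cite{DL}.

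\begin{proof}
Theorem \ref{thm:exist} gives a solution of \eqref{eq:HJB} lying between two positive constants. Theorem \ref{thm:verif} shows that every bounded positive solution equals $\tilde\Phi$, and proves part 3. The second sentence of part 1 follows from Lemma \ref{lem:comp} with $U=\J$ and $\zeta=1$. Part 2 follows by the substitution $u=e^{-\theta\varphi}$.
\end{proof}

\section{Construction of a Classical Solution}\label{sec:exist}
Choose $\zeta_k\in C_c^\infty(\R^n)$ with $0\le\zeta_k\le1$ and $\zeta_k=1$ on $B_k$, and consider
\begin{equation}\label{eq:trunc}
 u_t+Lu+F_k[u]=0,\quad u(T,\cdot)=1,\qquad F_k[u]:=\zeta_k\I u+H_k(t,x,u,Du).
\end{equation}
There are four steps, one in each subsection.

\smallskip\noindent\emph{Step 1.} A contraction gives a classical solution $u_k$ of \eqref{eq:trunc}.

\noindent\emph{Step 2.} The maximum principle bounds $u_k$ above and away from zero.

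\noindent\emph{Step 3.} The maximum principle in two space variables bounds $Du_k$.

\noindent\emph{Step 4.} We let $k\to\infty$.

\smallskip
If $\J$ is compact and $\int|\xi|\,d\nu$ is bounded on $Q$, then Steps 1 and 2 apply with $\J_k=\J$, $\zeta_k=1$ and $R=\infty$. Steps 3 and 4 are then unnecessary.

\subsection{The Contraction}
Let $\|\cdot\|_\beta$ and $\|\cdot\|_{\beta,R}$ be the norms of the H\"older spaces $C^\beta(\R^n)$ and $C^\beta(B_R)$, with $\beta=0$ for the supremum norm. For $\phi\in C_b(Q)$ put
\[
 G\phi(t,x)=\E\int_t^T\phi(s,X^\circ_s)\,ds,\qquad dX^\circ_s=\Lambda(s,X^\circ_s)\,dW_s,\quad X^\circ_t=x.
\]
By It\^o's formula,
\begin{equation}\label{eq:dynkin}
 w=G(-w_t-Lw)\qquad\text{if }w\in C_b^{1,2}(Q)\text{ and }w(T,\cdot)=0.
\end{equation}
We quote the following facts from the linear theory.

\begin{proposition}\label{prop:lin}
Let $\Lambda$ be bounded and Lipschitz, with $\Lambda\Lambda'\ge2\eta I$, and let $\phi\in C_b(Q)$.
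\begin{enumerate}[(a)]
\item $G\phi$ and $DG\phi$ are continuous on $Q$, and $\|G\phi(t)\|_{3/2}\le C\int_t^T(s-t)^{-3/4}\|\phi(s)\|_0\,ds$.
\item If $\sup_t\|\phi(t)\|_{1/6}<\infty$, then $w=G\phi$ lies in $C_b^{1,2}(Q)$, solves $w_t+Lw+\phi=0$, and satisfies $\sup_t\|w(t)\|_{2+1/6}\le C\sup_t\|\phi(t)\|_{1/6}$.
\end{enumerate}
\end{proposition}

For (a), the transition density of $X^\circ$ is the fundamental solution $\Gamma$ of $\partial_t+L$. For $j=0,1,2$ the derivatives $D_x^j\Gamma(t,x;s,y)$ are continuous for $t<s$ and bounded by $C(s-t)^{-(n+j)/2}e^{-|x-y|^2/(C(s-t))}$ \cite[Chapter IV, \S\S11--14]{LSU}. One interpolates between $j=1$ and $j=2$ and integrates in $s$. Part (b) is the Schauder estimate for data that are H\"older in $x$ only \cite[Theorem 2.8, Remark 2.9, Corollary 3.6]{KP}. The solution given there has continuous $w_t$ because $\phi$ is continuous, and it equals $G\phi$ by \eqref{eq:dynkin}.

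\begin{lemma}\label{lem:I}
Let $u$ and $Du$ be continuous on $Q$, and put $R_1=R+\sup|\xi|$. Then
\begin{equation}\label{eq:I0}
 \|\I u(t)\|_{0,R}\le C_R\|Du(t)\|_{0,R_1}.
\end{equation}
If $K:=\sup_t\|u(t)\|_{3/2,R_1}<\infty$, then $\I u$ is continuous on $[0,T]\times B_R$ and $\sup_t\|\I u(t)\|_{1/6,R}\le C_RK$.
\end{lemma}

\begin{proof}
Let $j(t,x,z)$ be the integrand of $\I u$. For $x\in B_R$ we have $|j|\le2\|Du(t)\|_{0,R_1}|\xi|$, which gives \eqref{eq:I0}. We also have $|j|\le K|\xi|^{3/2}$. So, writing $j_i=j(t_i,x_i,\cdot)$ for two points of $[0,T]\times B_R$,
\[
 \int|j_1-j_2|\,d\nu\le\sup_z|j_1-j_2|^{1/3}\int\big(|j_1|^{2/3}+|j_2|^{2/3}\big)d\nu\le C_RK^{2/3}\sup_z|j_1-j_2|^{1/3}.
\]
Since $\xi$ is bounded and Lipschitz uniformly in $z$, $\sup_z|j_1-j_2|$ tends to $0$ as the two points merge. It is at most $CK|x_1-x_2|^{1/2}$ when $t_1=t_2$ and $|x_1-x_2|\le1$.
\end{proof}

\begin{proposition}
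Equation \eqref{eq:trunc} has a solution $u_k\in C_b^{1,2}(Q)$.
\end{proposition}

\begin{proof}
On $Q\times\J_k$ the functions $f$ and $g$ are bounded, continuous, and Lipschitz in $x$. Hence $H_k$ is continuous, Lipschitz in $(r,p)$, and Lipschitz in $x$ with constant $C_k(|r|+|p|)$. By Lemma \ref{lem:I} and Proposition \ref{prop:lin}(a), the map $\mathcal T\phi=F_k[1+G\phi]$ sends $C_b(Q)$ into itself, $\sup_t\|\mathcal T\phi(t)\|_{1/6}$ is finite, and
\[
 \|\mathcal T\phi_1(t)-\mathcal T\phi_2(t)\|_0\le C_k\int_t^T(s-t)^{-3/4}\|\phi_1(s)-\phi_2(s)\|_0\,ds .
\]
In the norm $\sup_te^{\lambda t}\|\phi(t)\|_0$ its Lipschitz constant is at most $C_k\int_0^\infty s^{-3/4}e^{-\lambda s}ds$, which is less than $1$ for large $\lambda$. Let $\phi=\mathcal T\phi$ be the fixed point. By Proposition \ref{prop:lin}(b), $u_k=1+G\phi$ lies in $C_b^{1,2}(Q)$ and solves \eqref{eq:trunc}.
\end{proof}

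\subsection{Bounds on the Solution}
\begin{lemma}\label{lem:comp}
Let $U\subset\J$ be nonempty with $g$ bounded on $Q\times U$, and let $0\le\zeta\le1$. Put $\mathcal N[u]=u_t+Lu+\zeta\I u+\inf_{h\in U}\{f'Du+\theta gu\}$. If $u,v\in C^{1,2}(Q)$ are bounded, $\mathcal N[u]\ge\mathcal N[v]$, and $u\le v$ at $t=T$, then $u\le v$ on $Q$.
\end{lemma}

\begin{proof}
Since $g\ge\frac\eta2|h|^2-C$, the set $U$ is bounded, and so is $f$ on $Q\times U$. Thus for some $K$ the difference $w=u-v$ satisfies
\[
 \mathcal M[w]:=w_t+Lw+\zeta\I w+K(|w|+|Dw|)\ge0.
\]
By Assumption \ref{as1}(iii), $\omega=e^{-\lambda t}(1+|x|^2)$ satisfies $\mathcal M[\omega]<0$ for large $\lambda$. Suppose $\eps:=\sup w/\omega>0$. The supremum is attained at a point with $t<T$, where $w-\eps\omega$ takes its global maximum $0$. There $w=\eps\omega$ and $Dw=\eps D\omega$, while $\partial_t$, $L$ and $\I$ applied to $w-\eps\omega$ are all nonpositive. So $\mathcal M[w]\le\eps\mathcal M[\omega]<0$, a contradiction.
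\end{proof}

We have $|\inf_{\J_k}g|\le C$ uniformly in $k$. Comparing $u_k$ with $e^{\pm\theta C(T-t)}$ gives a constant $M$, independent of $k$, such that
\begin{equation}\label{eq:bounds}
 1/M\le u_k\le M .
\end{equation}

\subsection{A Bound on the Gradient}
\begin{lemma}\label{lem:grad}
$|Du_k|\le C_R$ on $[0,T]\times B_R$, uniformly in $k$.
\end{lemma}

\begin{proof}
Write $u=u_k$ and fix $x_0\in B_R$. For $\lambda>0$ let
\[
 \psi(d)=\lambda^{-1}\ln(1+\lambda e^{\lambda M}d),\qquad\text{so that}\quad \dot\psi=e^{\lambda(M-\psi)},\quad\ddot\psi=-\lambda\dot\psi^2 .
\]
We claim that, for some $\lambda$ depending only on $R$ and the model,
\[
 w(t,x,y):=u(t,x)-u(t,y)-\psi(|x-y|)-M|x-x_0|^2\le0
\]
everywhere. Taking $x=x_0$ and $y\to x_0$ then gives $|Du(t,x_0)|\le e^{\lambda M}$. The constants below do not depend on $\lambda$, $k$ or $x_0$.

Suppose the claim fails. Write $d=|x-y|$ and $P=\dot\psi(d)$. Where $w>0$ we have $t<T$, $d>0$, $|x-x_0|<1$ and $\psi(d)<M$. Hence $P>1$ and, by concavity, $d\le\psi(d)/P<M$. So $w$ attains a positive global maximum, with $x,y\in B_{R+1+M}$. At that point, with $e=(x-y)/d$,
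\[
 u_t(t,x)\le u_t(t,y),\qquad Du(t,x)=Pe+2M(x-x_0),\qquad Du(t,y)=Pe.
\]
By \eqref{eq:bounds} and Lemma \ref{lem:H}(c), $|H_k(\cdot,u,Du)|\le CP^2$ at $(t,x)$ and at $(t,y)$.

\emph{The nonlocal terms.} For any $v\in\R^n$, replacing $x$ by $x+v$, or $y$ by $y+v$, does not increase $w$. Since $\psi$ is increasing and concave, this gives
\begin{align*}
 u(t,x+v)-u(t,x)-v'Du(t,x)&\le2P|v|+M|v|^2,\\
 u(t,y+v)-u(t,y)-v'Du(t,y)&\ge-2P|v|.
\end{align*}
Therefore $\zeta_k(x)\I u(t,x)-\zeta_k(y)\I u(t,y)\le C_RP$.

\emph{The second-order terms.} The second derivative of $w$ in any spatial direction $(v,\bar v)$ is nonpositive, so
\[
 v'D^2u(t,x)v-\bar v'D^2u(t,y)\bar v\le-\lambda P^2\big(e'(v-\bar v)\big)^2+\frac Pd\big|(I-ee')(v-\bar v)\big|^2+2M|v|^2 .
\]
The matrix $\sigma=(\Lambda\Lambda'-\eta I)^{1/2}$ is bounded and Lipschitz, because $\Lambda\Lambda'-\eta I\ge\eta I$. Complete $e$ to an orthonormal basis $e,e_2,\dots,e_n$. Sum the inequality over the pair $\sqrt\eta\,(e,-e)$, the pairs $\sqrt\eta\,(e_i,e_i)$, and the pairs of corresponding columns of $\sigma(t,x)$ and $\sigma(t,y)$. The result is
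\[
 2Lu(t,x)-2Lu(t,y)\le-4\eta\lambda P^2+CPd+C .
\]

Now subtract \eqref{eq:trunc} at $(t,y)$ from \eqref{eq:trunc} at $(t,x)$. As $P>1$ and $d<M$, we get $0\le(C_R-2\eta\lambda)P^2$. This is false for large $\lambda$.
\end{proof}

\subsection{Passage to the Limit}
\begin{theorem}\label{thm:exist}
Under Assumptions \ref{as1} and \ref{as2}, equation \eqref{eq:HJB} has a solution $u\in C^{1,2}(Q)$ with $1/M\le u\le M$.
\end{theorem}

\begin{proof}
Let $\zeta\in C_c^\infty(\R^n)$, and take $k$ so large that $\zeta_k=1$ on its support. By \eqref{eq:dynkin}, $\zeta(u_k-1)=G\phi_k$, where
\[
 \phi_k=\zeta\I u_k+\zeta H_k(\cdot,u_k,Du_k)-D\zeta'\Lambda\Lambda'Du_k-(u_k-1)L\zeta .
\]
All the bounds that follow are uniform in $t$ and in large $k$. By \eqref{eq:I0}, \eqref{eq:bounds} and Lemmas \ref{lem:H}(c) and \ref{lem:grad}, $\phi_k$ is bounded. As $\zeta$ is arbitrary, Proposition \ref{prop:lin}(a) bounds $\|u_k(t)\|_{3/2,R}$ for every $R$. Lemmas \ref{lem:H}(c) and \ref{lem:I} then bound $\|\phi_k(t)\|_{1/6}$, and Proposition \ref{prop:lin}(b) bounds $\|u_k(t)\|_{2+1/6,R}$. The equation now bounds $\partial_tu_k$ locally.

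By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly on $Q$ to some $u$. By interpolation, $Du_k$ and $D^2u_k$ converge in the same sense. By \eqref{eq:I0} and Lemma \ref{lem:H}(c), $F_k[u_k]\to\I u+H(\cdot,u,Du)$ locally uniformly. Hence $\partial_tu_k$ also converges locally uniformly, and $u$ is the required solution.
\end{proof}

\section{Identifying the Value Function and the Optimal Strategy}\label{sec:verif}
We work under the original measure throughout. Stopping times $\tau$ take values in $[s,T]$.

\begin{lemma}\label{lem:wealth}
For every starting point and every strategy:
\begin{enumerate}[(a)]
\item $\E[V_T^{-\theta}]\ge c_0$, where $c_0>0$ depends only on the model;
\item if $\sup_\tau\E[V_\tau^{-\theta}]<\infty$, then $\E\chi_T=1$;
\item if $\E\chi_T=1$ and $\E[V_T^{-\theta}]<\infty$, then the family $\{V_\tau^{-\theta}\}$ is uniformly integrable.
\end{enumerate}
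\end{lemma}

\begin{proof}
Each part uses \eqref{eq:order} and \eqref{eq:factor}.

(a) We have $V_T^{1/2}\le C\chi_T^{(-1/2)}$, so $\E[V_T^{1/2}]\le C$. Apply Jensen's inequality to $y\mapsto y^{-2\theta}$.

(b) Let $\tau_k=T\wedge\inf\{t:\int_s^tg\,dr\ge k\}$. On $[s,\tau_k]$ the integrals of $g$ and $g_{\theta/2}$ lie in $[-CT,k]$. On that interval, therefore, the ratios of $V^{-\theta}$, $\chi$ and $(\chi^{(\theta/2)})^2$ to one another are bounded by a constant. Doob's $L^2$ inequality, applied to $\chi^{(\theta/2)}$ along a localizing sequence, gives $\E\sup_{t\le\tau_k}\chi_t<\infty$. Hence
\[
 1=\E\chi_{\tau_k}\le\E\chi_T+\E[\chi_{\tau_k};\tau_k<T]\le\E\chi_T+e^{-\theta k}\sup_\tau\E[V_\tau^{-\theta}].
\]
Let $k\to\infty$. The reverse inequality holds because $\chi$ is a supermartingale.

(c) Here $\chi$ is a martingale and $g\ge-C$, so $V_\tau^{-\theta}\le e^{\theta CT}\,\E[V_T^{-\theta}\mid\mathcal F_\tau]$.
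\end{proof}

\begin{theorem}\label{thm:verif}
Under Assumptions \ref{as1} and \ref{as2}, let $u=e^{-\theta\varphi}$ be a bounded positive $C^{1,2}(Q)$ solution of \eqref{eq:HJB}. Then $u=\tilde\Phi$. Moreover, for every starting point $(s,x)$, the process $\hat h(t,X_t,D\varphi(t,X_t))$ is a strategy with $\E\chi_T=1$ and $\E[V_T^{-\theta}]=u(s,x)$.
\end{theorem}

\begin{proof}
Put $\Delta(t,x,h)=\ell(t,x,D\varphi,h)-\mu(t,x,D\varphi)$, which is nonnegative on $Q\times\bar\J$. For a strategy $h$ let $Y_t=V_t^{-\theta}u(t,X_t)$, so that $Y_s=u(s,x)$ and $Y_T=V_T^{-\theta}$. By Assumption \ref{as1}(iv), $V$ and $X$ have no common jumps. It\^o's product rule and \eqref{eq:HJB} show that $Y$ is a local martingale plus the time integral of
\begin{equation}\label{eq:drift}
 V^{-\theta}\big(u_t+Lu+\I u+f'Du+\theta gu\big)=\theta\,Y\Delta(t,X_t,h_t).
\end{equation}

\emph{Lower bound.} We first show that
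\begin{equation}\label{eq:lower}
 u(s,x)\le\E[V_T^{-\theta}]\qquad\text{for every strategy with }\E\chi_T=1.
\end{equation}
We may assume that the right side is finite. By \eqref{eq:drift}, $Y$ is a local submartingale. Since $u$ is bounded, Lemma \ref{lem:wealth}(c) makes it a submartingale. This proves \eqref{eq:lower}, and so $u\le\tilde\Phi$.

\emph{Upper bound.} For $0\le\delta\le1$ define the continuous feedback
\[
 h^\delta(t,x)=(1-\eps)\,\hat h(t,x,D\varphi)+\eps h_0,\qquad \eps=\frac{\delta}{1+\Delta(t,x,h_0)} .
\]
It takes values in $\J$ if $\delta>0$. By convexity $\Delta(t,x,h^\delta)\le\delta$. In particular $g(t,x,h^\delta(t,x))$ is locally bounded, so $h^\delta(t,X_t)$ is a strategy. For this strategy, \eqref{eq:drift} shows that $e^{-\theta\delta t}Y_t$ is a positive local supermartingale. Therefore
\begin{equation}\label{eq:upper}
 \E\big[V_\tau^{-\theta}u(\tau,X_\tau)\big]\le e^{\theta\delta T}u(s,x)\qquad\text{for all }\tau .
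\end{equation}
Take $\delta=0$ and $\tau=T$. As $(s,x)$ is arbitrary, Lemma \ref{lem:wealth}(a) gives $u\ge c_0$ on $Q$. Then \eqref{eq:upper} and Lemma \ref{lem:wealth}(b) give $\E\chi_T=1$ for every $\delta\in[0,1]$.

For $\delta>0$ the strategy is thus admissible, and \eqref{eq:upper} with $\tau=T$ gives $\tilde\Phi\le e^{\theta\delta T}u$. Hence $u=\tilde\Phi$. For $\delta=0$, \eqref{eq:lower} and \eqref{eq:upper} give $\E[V_T^{-\theta}]=u(s,x)$.
\end{proof}

\section{Conclusion}
The proof rests on two features of the model. The control does not enter the second-order term of the HJB equation, and the nonlocal term is of first order. The equation is therefore a lower-order perturbation of a linear one, and it can be solved before anything is known about the value function. The absence of common jumps keeps the control out of the nonlocal term. We have not considered models in which this fails.

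\appendix
\section{Three Examples}
Each example satisfies Assumptions 1--5 of \cite{DL} as printed. In all of them $m=n=T=\theta=1$, $b=0$, $\Lambda=(1,0)$, $\Sigma=(0,1)$ and $\Z_0=\Z$. Thus $f=0$ and $\rho_1(y)=y^2/(1+y)$. For $k\ge1$ let $t_k=2\cdot4^{-k}$ and $\beta_k(t)=(4^{-k}-|t-t_k|)^+$. The $\beta_k$ are $1$-Lipschitz, have disjoint supports, and vanish at $0$.

\begin{example}[Continuity of $\int|\gamma|^2d\nu$ cannot be dropped]\label{exA}
Let $\Z=\mathbb Z\setminus\{0\}$, $\nu\{\pm k\}=16^k$, $\gamma(t,\pm k)=\pm\beta_k(t)$ and $\xi=0$. Take $a_0=0$, $a=1$ and the constraint $|h|\le1$. Wealth does not involve $X$, so $\Phi$ depends only on $t$. If it were a $C^{1,2}(Q)$ solution of \eqref{eq:RS}, then $\min_hg=\Phi_t$ would be continuous. But $g=h^2-h$ at $t=0$, with minimum $-1/4$, whereas $g\ge3h^2-h\ge-1/12$ at each $t_k$.
\end{example}

\begin{example}[Local boundedness of $\int|\xi|\,d\nu$ cannot be dropped]\label{exB}
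For $k\ge1$ let $\nu\{k\}=16^k$, $\xi(t,x,k)=\beta_k(t)$ and $\gamma(t,k)=0$. Add two atoms of unit mass at which $\xi=0$ and $\gamma=\pm1/2$. Take $a=a_0=\arctan x$ and the constraint $|h|\le1$. Then $g\ge-\arctan x$, with equality at $h=0$. The density $\chi_T$ does not change the law of the noise driving $X$. So $u=\tilde\Phi$ satisfies
\[
 u(0,x)=\E\exp\Big(-\int_0^1\arctan(x+X_t^0)\,dt\Big),
\]
where $X^0$ starts at $0$. This function is bounded and strictly decreasing.

If $u$ were a $C^{1,2}(Q)$ solution of \eqref{eq:HJB}, then $\I u=u\arctan x-u_t-\frac12u_{xx}$ would be continuous. But $\I u(0,x)=0$, while $\I u(t_k,x)\to\frac12u_{xx}(0,x)$ by Taylor's formula. So $u(0,\cdot)$ would be affine, which is impossible.
\end{example}

\begin{example}[The optimizer may lie outside $\J$]\label{exC}
Let $\Z=[-\frac12,\frac12]$, $\nu(dz)=(1+2z)^2dz$, $\gamma=z$ and $\xi=0$. Take $a_0=0$, $a=5$ and the constraint $h\le3$. Then $\J=(-2,2)$, and by convexity
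\[
 \frac{dg}{dh}\le\lim_{h\uparrow2}\frac{dg}{dh}=4-5+\int_{-1/2}^{1/2}z\big[(1+2z)^2-1\big]dz=-\frac23\qquad\text{on }\J .
\]
Hence $\hat h=2\notin\J$, and the maximizer asserted in \cite[Proposition 3.6]{DL} does not exist in $\J$. Theorem \ref{thm:main} still applies, and shows that $h^*\equiv2$ attains the value.
\end{example}

\end{document}
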